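# How Many Evaluators Does RLHF Need? The Exponential Price of Short Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Intransitive preferences in reinforcement learning from human feedback (RLHF) are often attributed to disagreement among evaluators. We study the simplest model of such disagreement. The MDP is tabular, every evaluator ranks trajectories by her own Markov reward, and each evaluator is shown at most $K$ trajectories. We determine how many evaluators are needed to learn an $\epsilon$-approximate von Neumann winner of the population.

(1) With horizon $H$ and $d$ step-state-action triples, the worst-case number is $\epsilon^{-2}\big(\tilde\Theta(d/K)\big)^H$, for $\epsilon\lesssim H^{-1/2}$ and $K$ between roughly $H$ and $d$. Longer rankings thus save a factor $K^H$, and learning becomes polynomial only at $K=\tilde\Theta(d)$. (2) For every deterministic MDP with an opt-out action, the number is a fractional covering number of its trajectories, up to a factor $2^{O(H)}$ and logarithms. (3) With pairwise comparisons, three types of evaluator already force a search through almost all trajectories. These lower bounds hold on instances where standard RL finds an exact winner from polynomially many reward observations.

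## 1 Introduction

Standard reinforcement learning (RL) is tractable in tabular MDPs because rewards add up along a trajectory. There are exponentially many trajectories, but all their returns are determined by $d=SAH$ numbers.

In RLHF, feedback comes from many people, and they need not share a reward function. Their pooled comparisons can be intransitive even if each person is perfectly consistent. This is a principal reason to seek the *von Neumann winner*, a policy that is preferred to every other policy at least half of the time (Dudík et al., 2015; Munos et al., 2024; Swamy et al., 2024).

Wang, Liu and Jin (2023) showed that RLHF costs little more than standard RL in three cases: when one reward explains all comparisons, when preferences depend only on the final state, and when they lie in a class of small eluder dimension. These results leave open the case that motivates general preferences:

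<p align="center"><b>If every evaluator has an ordinary Markov reward, is learning from a population of them more difficult than standard RL?</b></p>

The same paper raises a second question. Under the Plackett–Luce model, it saves a factor $K$ by having an evaluator rank $K$ items that are copies of two trajectories. Its authors caution that this saving may be an artifact, and ask for a better model of $K$-wise feedback.

We answer both questions together. In our model an evaluator ranks consistently, so copies reveal nothing. The difficulty of RLHF then turns on $K$, the number of trajectories that one person sees.

- **Upper bound.** We give an interface that turns one evaluator's rankings into a loss function on all trajectories (Algorithm 1). In any unknown tabular MDP and for any population, it learns a winner from $\epsilon^{-2}(\tilde O(d/K))^H$ evaluators when $H\lesssim K\lesssim d$. Once $K$ exceeds $d$ by logarithmic factors, $O(H\ln(SA)/\epsilon^2)$ evaluators and polynomially many episodes suffice (Theorem 2).
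- **Lower bound.** Every algorithm needs $\epsilon^{-2}(\tilde\Omega(d/K))^H$ evaluators in the worst case, for $\epsilon\lesssim H^{-1/2}$. More precisely, one covering number governs both bounds in every deterministic MDP with an opt-out action (Theorem 5 and Corollary 8).
- **Constant accuracy.** With $K=2$, a two-state MDP and three evaluator types require $\Omega(2^H)$ comparisons (Theorem 4). For $K=d^{o(1)}$, no polynomial number of evaluators suffices at $\epsilon=1/50$ (Theorem 9).

So RLHF from a population is exponentially harder than standard RL when each person contributes a little. It has polynomial sample complexity when a few people contribute a lot. Our results are statistical: we do not claim that the algorithm runs in polynomial time.

### 1.1 Related work

**General preferences.** Dudík et al. (2015) introduced von Neumann winners to dueling bandits. Guarantees with structured preferences assume a class of bounded complexity (Chen et al., 2022; Wang et al., 2023) or a generalized bilinear form (Lee et al., 2026). Our examples show that the pooled preferences of Markov-reward evaluators have exponential eluder dimension. Swamy et al. (2024) compute the winner by running one no-regret learner against itself. We use their scheme, and our task is to supply its feedback.

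**Heterogeneous evaluators.** Gölz et al. (2025) bound the welfare lost by aggregating comparisons. Ge et al. (2026) estimate moments of a population of linear utilities from few comparisons per voter. Aiyer and Shao (2026) study how many repeated comparisons per user are needed for ranking. Halpern et al. (2024) characterize the scoring rules that are computable from $K$-wise rankings.

These works largely concern what limited feedback can identify. The von Neumann winner is always identified by pairwise comparisons, and we ask what it costs to find. Our hard instance lets a parity break a tie, as does a construction of Halpern et al. To our knowledge, no earlier work determines the trade-off between evaluators and ranking length in an MDP.

**Techniques.** Our interface uses the inference dimension of Kane et al. (2017). Lemma A.1 and the leave-one-out step that follows it are due to Kane, Lovett and Moran (2019), and we reprove them for completeness.

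Communication lower bounds for detecting correlations appear in Dagan and Shamir (2018) and Dudeja and Hsu (2024). For the one-state MDP, the classical level-$k$ inequality (O'Donnell, 2014, Section 9.5) would suffice for our purposes. General MDPs require a weighted version, Lemma 6. It is related to the link between moments of Rademacher chaos and combinatorial dimension found by Blei (1984). Theorem 9 borrows the polynomial lifting of Daniely (2016).

## 2 Preliminaries

An episodic MDP has $S$ states, at most $A\ge2$ available actions in each state, horizon $H\ge 2$ and a fixed initial state. A *cell* is a triple $(h,s,a)$, so there are at most $d=SAH$ cells. We identify a trajectory with its set of $H$ cells.

Policies may be randomized and history-dependent. We write $\mathbb P^\pi$ for the trajectory distribution of $\pi$, and $\mathcal T$ for the set of trajectories that some policy can produce. The letters $c,C$ denote positive absolute constants.

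### 2.1 Population preferences

A *Markov reward* $r$ assigns a number in $[0,1]$ to each cell, and $r(\tau)=\sum_{e\in\tau}r(e)$. A *population* is an arbitrary distribution $\mathcal D$ over Markov rewards. With $\psi(x)=\mathbf 1[x>0]+\frac12\mathbf 1[x=0]$, its preference is
$$M[\tau,\tau']=\mathbb E_{r\sim\mathcal D}\,\psi\big(r(\tau)-r(\tau')\big).$$
Let $M(\pi,\pi')$ be the mean of $M[\tau,\tau']$ for independent $\tau\sim\mathbb P^\pi$ and $\tau'\sim\mathbb P^{\pi'}$.

**Definition 1.** A policy $\pi$ is an *$\epsilon$-winner* if $M(\pi',\pi)\le\frac12+\frac\epsilon2$ for every $\pi'$.

This is the $\epsilon$-approximate von Neumann winner of Wang et al. (2023).

### 2.2 Sessions

**Definition 2.** In a *session of length $K$*, a fresh evaluator $r\sim\mathcal D$ is drawn. The learner adaptively submits lists of trajectories, of total length at most $K$. For each list the evaluator returns its order under $r$, including ties. Sessions take place one after another.

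A session of length 2 is a pairwise comparison, and a session with one list is a $K$-wise comparison. As in Wang et al. (2023), only trajectories that were actually generated may be submitted.

For an MDP $\mathcal G$, let $N(\mathcal G,K,\epsilon)$ be the least number of evaluators with which some learner outputs an $\epsilon$-winner with probability at least $3/4$, for every population. Our lower bounds let the learner know $\mathcal G$ and run unlimited episodes.

### 2.3 The covering number

**Definition 3.** A *$(D,\kappa)$-design* is a distribution $\lambda$ over sets $E$ of at most $D$ cells such that $\Pr_{E\sim\lambda}[\tau\subseteq E]\ge1/\kappa$ for all $\tau\in\mathcal T$. The *covering number* $\kappa_D$ is the least such $\kappa$.

Thus $\kappa_D$ counts, fractionally, the sub-MDPs of size $D$ needed to contain every trajectory. For a distribution $\nu$ over sets, put
$$\nu[D]=\max_{|E|\le D}\ \Pr_{u\sim\nu}[u\subseteq E].$$
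The minimax theorem gives
$$1/\kappa_D=\min_{\nu\in\Delta(\mathcal T)}\nu[D].\tag{1}$$
For a set of steps $I\subseteq[H]$, let $\tau_I$ be the cells of $\tau$ at those steps. We define $\kappa_D^I$ in the same way with $\tau_I$ in place of $\tau$, and (1) carries over.

## 3 RLHF from Rankings

A ranking says something about trajectories outside the list. Since rewards are additive, a ranking of slightly more than $D$ random trajectories inside a set of $D$ cells settles most comparisons inside that set. There may be exponentially many such comparisons.

### 3.1 A ranking-to-loss interface

Fix a $(D,\kappa)$-design $\lambda$, with $D$ an integer, and a number $J\ge1$ of lists per session. Set
$$\epsilon_0=\frac{\epsilon}{14},\qquad m=3\lceil4D\log_2(4D)\rceil,\qquad L=\lceil m\epsilon_0^{-1/J}\rceil,\qquad B=\lceil\kappa Jm/\epsilon_0\rceil .$$
Define the importance weight
$$w_E(\tau)=\frac{\mathbf 1[\tau\subseteq E]}{\max\{\Pr_{E'\sim\lambda}[\tau\subseteq E'],\ 1/\kappa\}}.$$
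It lies in $[0,\kappa]$. Its mean over $E\sim\lambda$ is at most 1, and equals 1 for $\tau\in\mathcal T$.

The interface keeps an anchor trajectory $\tau_0$ and the set $\mathcal R$ of Markov rewards consistent with the current evaluator's answers. A trajectory $\tau$ is *decided* if the sign of $r'(\tau)-r'(\tau_0)$, in $\{-,0,+\}$, is the same for all $r'\in\mathcal R$.

> **Algorithm 1: Ranking-to-Loss (R2L) interface, on input $\pi$**
>
> 1. Draw $E\sim\lambda$ and run $\pi$ to obtain $\tau_0$. Open a session and let $\mathcal R$ be the set of all Markov rewards.
> 2. Repeat $J$ times:
>    - Run $\pi$ for $B$ episodes. Keep each undecided trajectory $\tau$ independently with probability $w_E(\tau)/\kappa$.
>    - Submit $\tau_0$ with the first $L$ kept trajectories, or all of them if there are fewer. Update $\mathcal R$.
> 3. Take any $r'\in\mathcal R$ and return the function
> $$\ell(\tau)=w_E(\tau)\,\mathbf 1[\tau\text{ is decided}]\,\psi\big(r'(\tau_0)-r'(\tau)\big).$$

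Undecided trajectories receive zero loss. The estimate is therefore optimistic for every challenger, while being nearly exact for $\pi$ itself.

**Lemma 1.** *The output of R2L satisfies*

1. *$0\le\ell(\tau)\le\kappa$ and $\mathbb E\,\ell(\tau)\le M(\pi,\tau)$ for every $\tau$;*
2. *$\mathbb E\langle\mathbb P^\pi,\ell\rangle\ge\frac12-2\epsilon_0$.*

We feed these losses to entropic mirror descent, in the manner of Zimin and Neu (2013).

> **Algorithm 2: Self-play with R2L**
>
> 1. Without any evaluator, learn a model $\hat{\mathbb P}$ with $d_{\rm TV}(\hat{\mathbb P}^\pi,\mathbb P^\pi)\le\epsilon_0$ for all $\pi$ (Lemma A.2). Let $\pi_1$ be the uniform policy.
> 2. For $t=1,\dots,T$, obtain $\ell_t=\mathrm{R2L}(\pi_t)$ and choose
> $$\pi_{t+1}\in\arg\min_\pi\ \frac{\epsilon_0}{\kappa}\langle\hat{\mathbb P}^\pi,\ell_t\rangle+\mathrm{KL}(\hat{\mathbb P}^\pi\,\|\,\hat{\mathbb P}^{\pi_t}).$$
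> 3. Output the uniform mixture of $\pi_1,\dots,\pi_T$.

**Theorem 2.** *Consider any tabular MDP with unknown transitions, any population, and $\epsilon,\delta\in(0,1)$. Given a $(D,\kappa)$-design, Algorithm 2 outputs an $\epsilon$-winner with probability at least $1-\delta$ using*
$$T=\Big\lceil3\kappa\,\epsilon_0^{-2}\big(H\ln(SA)+\ln(8/\delta)\big)\Big\rceil$$
*evaluators. Its sessions have length $O(J\epsilon^{-1/J}D\ln(2D))$, and it runs $\tilde O\big((\kappa^2J^2DH+S^2AH^3)/\epsilon^3\big)$ episodes.*

The proofs are in Appendix A. With $J=1$, each evaluator gives a single ranking of $\tilde O(D/\epsilon)$ trajectories. With $J=\lceil\ln(1/\epsilon_0)\rceil$, she sees only $\tilde O(D)$ trajectories in total.

### 3.2 Instantiations

**Example 1 (all tabular MDPs).** For $D\ge H$, choose $\min\{SA,\lfloor D/H\rfloor\}$ state-action pairs uniformly at each step. This needs no knowledge of the transitions and gives
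$$\kappa_D\le\max\{1,2d/D\}^H,\qquad\kappa_d=1 .$$

**Proposition 3.** *With sessions of length $O(d\ln d\,\ln(2/\epsilon))$, an $\epsilon$-winner can be learned from $O(H\ln(SA)/\epsilon^2)$ evaluators and $\tilde O(S^2AH^3/\epsilon^3)$ episodes. For $A\ge16$ and $\epsilon\le1/16$, $\Omega(H\ln A/\epsilon^2)$ evaluators are necessary in the worst case, whatever the session length.*

**Example 2 (token generation with $j$-gram rewards).** Let the state be the last $j-1$ actions, so that $S=A^{j-1}$. For $D=s^jH$ with $s\in[A]$,
$$S^{-1}(d/D)^{H/j}\le\kappa_D\le(d/D)^{H/j}.$$
The case $j=1$ is the one-state MDP, where $\kappa_D\ge(AH/D)^H$ for every $D$.

**Comparison with other approaches.** One could treat each trajectory of a deterministic MDP as a separate arm. This costs about $|\mathcal T|/\epsilon^2$ comparisons and makes no use of additivity. One could also fit a single reward to the pooled answers, but the pooled preference need not come from any reward. R2L uses additivity within a session, where it is valid, and averages over evaluators only afterwards.

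## 4 Lower Bounds

Let $\mathcal G$ be a deterministic MDP. We form $\mathcal G_\bot$ by adding an *opt-out*: a new first action leading to a new absorbing state with one action. This adds a single trajectory $\bot$, which shares no cell with the others. One may think of it as declining to answer. In this section $\mathcal T$ and $\kappa$ refer to $\mathcal G$.

### 4.1 Pairwise comparisons

**Theorem 4.** *For every deterministic $\mathcal G$, we have $N(\mathcal G_\bot,2,\frac1{12})\ge\frac34|\mathcal T|-4$. This holds even if the population consists of three equally likely rewards, and the optimal policy for their average is an exact winner.*

One evaluator scores a trajectory by its overlap with a secret trajectory $u$. A second has the reverse order on $\mathcal T$, which cancels the first in every pairwise statistic on $\mathcal T$. The secret then shows only when $u$ itself is compared with $\bot$.

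For two actions and one state, this is a lower bound of $\Omega(2^H)$. The hard preferences have eluder dimension at least $|\mathcal T|-1$ at scale $1/3$, so the result is consistent with the guarantees of Wang et al. (2023).

### 4.2 Sessions of any length

This cancellation fails once an evaluator sees three trajectories, so longer sessions need a different construction.

**Theorem 5.** *Let $\mathcal G$ be deterministic, let $I\subseteq[H]$ have size $k\ge2$, and let $K\ge2$ and $\epsilon\le1/(200\sqrt k)$. Then*
$$N(\mathcal G_\bot,K,\epsilon)\ \ge\ \frac{\kappa^I_D}{1200\cdot4^k\,k\,\epsilon^2},\qquad D=2K\log_2K+k .$$

Each evaluator has independent 0/1 rewards and values $\bot$ near the median return. Whether $\bot$ lies just above or just below the median is correlated with the parity of her return on a secret trajectory. A session conveys at most $K\log_2K$ bits, and the next lemma limits what so few bits can say about many parities at once.

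For $\xi\in\{\pm1\}^V$ and $u\subseteq V$, write $\chi_u(\xi)=\prod_{e\in u}\xi_e$.

**Lemma 6 (weighted level-$k$ inequality).** *Let $\xi$ be uniform on $\{\pm1\}^V$, and let $Y$ be a function of $\xi$ with at most $2^b$ values, where $b>0$. For every distribution $\nu$ on the $k$-subsets of $V$,*
$$\mathbb E_{u\sim\nu}\,\mathbb E\big[\,\mathbb E[\chi_u\mid Y]^2\big]\ \le\ 4^k\,\nu[2b+k].$$

Revealing the coordinates in a set $E$ makes the left side equal to $\Pr_{u\sim\nu}[u\subseteq E]$. So, up to the factor $4^k$, no $b$-bit message does better than revealing $2b+k$ coordinates. This is why restricting each session to a sub-MDP is essentially optimal.

The hardness is not caused by a mismatch between the objectives of RL and RLHF.

**Proposition 7.** *For $I=[H]$, the populations in Theorem 5 can be chosen so that the mean reward has a unique optimal trajectory, which is an exact winner and leads by a gap of at least $\min\{2\epsilon,1/(8H)\}$. A learner that observes the per-step rewards of one episode from each evaluator finds it with $\mathrm{poly}(d,1/\epsilon)$ evaluators.*

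Theorem 5 also holds if each evaluator ranks according to the Plackett–Luce model for her own reward, with inverse temperature at least 6 (Remark C.1).

### 4.3 The trade-off

**Corollary 8.** *Let $\epsilon\le1/(200\sqrt H)$ and $\Lambda=\ln(2K)\ln(1/\epsilon)$, and suppose $K\ge CH\Lambda$. For every deterministic $\mathcal G$,*
$$\frac{c\;\kappa_{3K\log_2K}}{4^HH\epsilon^2}\ \le\ N(\mathcal G_\bot,K,\epsilon)\ \le\ \frac{C\,H\ln(SA)\;\kappa_{K/(C\Lambda)}}{\epsilon^2}.$$
*For $d\ge6H$, the worst case $N^\star$ over all tabular MDPs with horizon $H$ and $SAH\le d$ satisfies*
$$\frac{c}{H\epsilon^2}\left(\frac{c\,d}{K\ln K}\right)^{H}\ \le\ N^\star\ \le\ \frac{CH\ln d}{\epsilon^2}\max\left\{1,\frac{C\Lambda d}{K}\right\}^{H}.$$

The threshold $K\approx SAH$ also appears when there are many states and few actions.

**Example 3 (any $S$ and $A$).** Let $q=1+\lceil\log_AS\rceil$ and $k=\lfloor H/q\rfloor\ge2$. Concatenate $k$ blocks of $q$ steps. Each block starts at a hub, branches out to all $S$ states, and returns to the hub under every action in its last step. Let $I$ consist of these last steps. Then $\kappa_D^I\ge(SAk/D)^k$.

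If $SA\ge16$ and $K\log_2K\le SAk/32$, Theorem 5 requires $2^k$ evaluators at $\epsilon=1/(200\sqrt k)$. By Proposition 3, increasing this threshold length by logarithmic factors makes polynomially many enough.

### 4.4 Constant accuracy

For small fixed $\epsilon$, Theorem 5 gives an exponent of order $\min\{H,\epsilon^{-2}\}$. The true exponent is unbounded even at a fixed accuracy.

**Theorem 9.** *For each integer $\rho\ge2$ there is a horizon $H=2^{O(\rho\ln\rho)}$ with the following property. Let $\mathcal G$ be the one-state MDP with $A$ actions, where $A$ is a $6\rho$-th power. If $K\log_2K+4\le A^{1/(12\rho)}$, then $N(\mathcal G_\bot,K,\frac1{50})\ge A^{\rho/3}$.*

## 5 Conclusion

Pooling comparisons across people can erase the additive structure that makes RL tractable, even when every person's reward has it. Asking one person about many trajectories recovers this structure, one sub-MDP at a time. The covering number measures the resulting cost. For a fixed labeling budget, a few long sessions can be exponentially more useful than many short ones.

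Three questions remain open.

1. At constant accuracy and with $3\le K\ll d$, is the cost exponential in $H$? We prove this only for $K=2$.
2. Our instance-wise lower bound needs deterministic transitions and loses a factor $4^H$. What is the exact complexity of a given stochastic MDP?
3. Which natural conditions on the population allow polynomial running time?

## References

- S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
- R. Blei. Combinatorial dimension and certain norms in harmonic analysis. *American Journal of Mathematics*, 1984.
- X. Chen, H. Zhong, Z. Yang, Z. Wang and L. Wang. Human-in-the-loop: Provably efficient preference-based reinforcement learning with general function approximation. *ICML*, 2022.
- Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.
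- A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics*, 2024.
- M. Dudík, K. Hofmann, R. Schapire, A. Slivkins and M. Zoghi. Contextual dueling bandits. *COLT*, 2015.
- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- L. Ge, D. Halpern, G. Kehne and Y. Vorobeychik. Linear social choice with few queries: A moment-based approach. arXiv:2603.19510, 2026.
- P. Gölz, N. Haghtalab and K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749, 2025.
- D. Halpern, S. Hossain and J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. arXiv:2402.11104, 2024.
- D. Kane, S. Lovett and S. Moran. Near-optimal linear decision trees for $k$-SUM and related problems. *Journal of the ACM*, 2019.
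- D. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- J. Lee, M. Hong, K.-S. Jun, C. Yun and S.-Y. Yun. Provably efficient regularized online RLHF with generalized bilinear preferences. arXiv:2602.23116, 2026.
- R. Munos et al. Nash learning from human feedback. *ICML*, 2024.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- G. Swamy, C. Dann, R. Kidambi, Z. S. Wu and A. Agarwal. A minimaximalist approach to reinforcement learning from human feedback. *ICML*, 2024.
- Y. Wang, Q. Liu and C. Jin. Is RLHF more difficult than standard RL? A theoretical perspective. arXiv:2306.14111, 2023.
- A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*, 2013.

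## A Proofs for Section 3

### A.1 Inference from a ranking

Fix $r$ and $\tau_0$. A list containing $\tau_0$ *decides* $\tau$ if all Markov rewards $r'$ that order the list as $r$ does give $r'(\tau)-r'(\tau_0)$ the same sign. Enlarging the list preserves this property.

**Lemma A.1 (Kane, Lovett and Moran, 2019).** *Let $|E|\le D$. Among any $m$ trajectories contained in $E$, with repetitions allowed, one is decided by the list consisting of $\tau_0$ and the others.*

*Proof.* Let $n=m/3$. Some $n$ of the trajectories give $r(\tau)-r(\tau_0)$ the same sign. Suppose it is positive, and order them so that $r(\tau_0)<r(\tau_1)\le\dots\le r(\tau_n)$.

Put $v_i=\mathbf 1_{\tau_{i+1}}-\mathbf 1_{\tau_i}\in\{-1,0,1\}^E$ for $1\le i<n$. The subset sums of these vectors take at most $(2n-1)^D\le(4D)^{3D}<2^{n-1}$ values, so two of them coincide. Subtracting the two and isolating the largest remaining index $j$ gives $v_j=\sum_{i<j}\gamma_iv_i$ with $\gamma_i\in\{-1,0,1\}$. Hence every Markov reward $r'$ satisfies
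$$r'(\tau_{j+1})=r'(\tau_1)+\sum_{1\le i<j}(1+\gamma_i)\big(r'(\tau_{i+1})-r'(\tau_i)\big).$$
If $r'$ orders $\tau_0,\dots,\tau_j$ as $r$ does, each summand is nonnegative, so $r'(\tau_{j+1})>r'(\tau_0)$. The negative case is symmetric. In the zero case every summand vanishes. ∎

### A.2 Proof of Lemma 1

The true reward $r$ always belongs to $\mathcal R$. Therefore
$$\ell(\tau)\le\ell^\circ(\tau):=w_E(\tau)\,\psi\big(r(\tau_0)-r(\tau)\big),$$
with equality when $\tau$ is decided. Since $E$, $\tau_0$ and $r$ are independent, $\mathbb E\,\ell^\circ(\tau)\le M(\pi,\tau)$, with equality on $\mathcal T$. This proves part 1. It also gives $\mathbb E\langle\mathbb P^\pi,\ell^\circ\rangle=M(\pi,\pi)=\frac12$.

Define
$$\rho_j=\sum_\tau\mathbb P^\pi(\tau)\frac{w_E(\tau)}\kappa\,\mathbf 1[\tau\text{ is undecided after }j\text{ lists}].$$
Then $\langle\mathbb P^\pi,\ell^\circ-\ell\rangle\le\kappa\rho_J$ and $\mathbb E\rho_0\le1/\kappa$.

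Condition on $E$, $\tau_0$, $r$ and the first $j-1$ lists, and suppose $\rho_{j-1}>0$. The number $X$ of trajectories kept for list $j$ is $\mathrm{Bin}(B,\rho_{j-1})$. Given $X$, the $i=\min\{X,L\}$ submitted ones are i.i.d. from the distribution $\mu$ obtained by normalizing the summands of $\rho_{j-1}$.

Draw one more trajectory from $\mu$. By Lemma A.1, fewer than $m$ of these $i+1$ trajectories fail to be decided by $\tau_0$ and the rest. By exchangeability, the extra one stays undecided with probability at most $m/(i+1)$. Using $\mathbb E\frac1{X+1}\le\frac1{(B+1)\rho_{j-1}}$, we get
$$\mathbb E[\rho_j\mid\text{past}]\le\rho_{j-1}\,\mathbb E\Big[\frac m{L+1}+\frac m{X+1}\Big]\le\epsilon_0^{1/J}\rho_{j-1}+\frac mB .$$
The resulting bound is trivial if $\rho_{j-1}=0$. Iterating gives $\kappa\,\mathbb E\rho_J\le\epsilon_0+\kappa Jm/B\le2\epsilon_0$, which proves part 2. ∎

### A.3 Learning the transitions

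**Lemma A.2.** *With $\tilde O(S^2AH^3/\epsilon_0^3)$ episodes and no feedback, one can find a model such that, with probability at least $1-\delta/2$, $d_{\rm TV}(\hat{\mathbb P}^\pi,\mathbb P^\pi)\le\epsilon_0$ for every history-dependent $\pi$.*

*Proof.* We follow Kearns and Singh (2002). Call a cell *known* after $n_0=\lceil CH^2\epsilon_0^{-2}(S+\ln(d/\delta))\rceil$ visits. Estimate its transition from those visits, and give unknown cells arbitrary transitions. With probability $1-\delta/4$, every estimate formed has total variation error at most $\epsilon_0/(3H)$.

While the estimates are this accurate, the true and estimated processes can be coupled under any policy. Except with probability $\epsilon_0/3$, they agree up to and including the first unknown cell, or to the end if there is none.

As long as some policy reaches an unknown cell with probability above $2\epsilon_0/3$ in the model, run it. It then does so with probability above $\epsilon_0/3$ in the true MDP. At most $n_0d$ visits to unknown cells can occur. So, except with further probability $\delta/4$, the loop ends within $O((n_0d+\ln(4/\delta))/\epsilon_0)$ episodes. At that point the coupling bounds the distance by $\epsilon_0/3+2\epsilon_0/3$. ∎

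### A.4 Proof of Theorem 2

Condition on the event of Lemma A.2. Write $p_t=\hat{\mathbb P}^{\pi_t}$ and $\eta=\epsilon_0/\kappa$. Fix any policy $\pi'$ and let $p=\hat{\mathbb P}^{\pi'}$.

The set $\{\hat{\mathbb P}^\pi\}$ is convex and compact, and $\mathrm{KL}(p\|p_1)\le H\ln A$. Optimality of $p_{t+1}$ gives
$$\eta\langle p_{t+1}-p,\ell_t\rangle\le\mathrm{KL}(p\|p_t)-\mathrm{KL}(p\|p_{t+1})-\mathrm{KL}(p_{t+1}\|p_t).$$
The Gibbs variational formula and $\ell_t\ge0$ give
$$\eta\langle p_t-p_{t+1},\ell_t\rangle-\mathrm{KL}(p_{t+1}\|p_t)\le\eta\langle p_t,\ell_t\rangle+\ln\langle p_t,e^{-\eta\ell_t}\rangle\le\tfrac{\eta^2}2\langle p_t,\ell_t^2\rangle .$$
Add these, sum over $t$, and use $\eta\ell_t\le\epsilon_0$ and the value of $T$:
$$\Big(1-\frac{\epsilon_0}2\Big)\frac1T\sum_t\langle p_t,\ell_t\rangle\le\frac1T\sum_t\langle p,\ell_t\rangle+\frac{\epsilon_0}3.\tag{2}$$

Let $\bar\ell_t$ be the conditional mean of $\ell_t$ given the earlier rounds. By Lemma 1 it takes values in $[0,1]$. Each of the variables $\ell_t(\tau)$ and $\langle p_t,\ell_t\rangle$ lies in $[0,\kappa]$ and has conditional mean at most 1, hence conditional variance at most $\kappa$.

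By the martingale Bernstein inequality (Freedman, 1975), the average of such a sequence is within $\epsilon_0$ of the average of its conditional means, except with probability $2e^{-T\epsilon_0^2/(3\kappa)}$. There are at most $(SA)^H+1$ sequences, so this holds for all of them with probability $1-\delta/2$.

On this event, Lemmas 1 and A.2 give, for all $\pi'$ and the output $\bar\pi$,
$$\frac1T\sum_t\langle p_t,\ell_t\rangle\ge\frac1T\sum_t\langle\mathbb P^{\pi_t},\bar\ell_t\rangle-2\epsilon_0\ge\frac12-4\epsilon_0,$$
$$\frac1T\sum_t\langle p,\ell_t\rangle\le\frac1T\sum_t\langle\mathbb P^{\pi'},\bar\ell_t\rangle+2\epsilon_0\le M(\bar\pi,\pi')+2\epsilon_0 .$$
Substituting into (2) yields $M(\bar\pi,\pi')\ge\frac12-7\epsilon_0=\frac12-\frac\epsilon2$. Each session has length at most $J(L+1)$ and uses $JB+1$ episodes. ∎

### A.5 Proposition 3 and the examples

*Proof of Proposition 3.* The upper bound is Theorem 2 with $D=d$, $\kappa=1$ and $J=\lceil\ln(1/\epsilon_0)\rceil$.

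For the lower bound, take the one-state MDP, a uniform secret $u\in[A]^H$, and $\Delta=8\epsilon$. An evaluator picks a uniform step $h$ and gives reward zero at all other steps. At step $h$ her rewards are independent Bernoulli variables, with mean $\frac12+\Delta$ for $u_h$ and $\frac12$ for the other actions. Then
$$M(u,\pi)=\frac12+\frac\Delta{2H}\sum_h\Pr_\pi[a_h\ne u_h].$$
So the most likely action of an $\epsilon$-winner equals $u_h$ in all but at most $H/4$ steps. A Hamming ball of radius $H/4$ has at most $2^HA^{H/4}\le A^{H/2}$ elements.

An evaluator's whole reward has divergence at most $4\Delta^2$ from the law with $\Delta=0$. With $n$ evaluators, Fano's inequality gives $4n\Delta^2\ge\frac38H\ln A-\ln2\ge\frac14H\ln A$. ∎

*Example 2.* For the upper bound, choose $s$ actions uniformly at each step and keep the cells built from them. This uses at most $s^jH$ cells and contains each trajectory with probability $(s/A)^H$.

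For the lower bound, let $E_h$ be the cells of $E$ at step $h$. For each residue $i$ modulo $j$, the cells at steps $h\equiv i$ determine all but at most $j-1$ actions. So $E$ contains at most $S\prod_{h\equiv i}|E_h|$ trajectories. Taking the geometric mean over $i$ and applying the AM–GM inequality bounds this count by $S(D/H)^{H/j}$. Now use (1) with $\nu$ uniform.

*Example 3.* The sets $\tau_I$ range over a product of $k$ sets of size $SA$. By AM–GM, the uniform $\nu$ has $\nu[D]\le(D/(SAk))^k$.

## B Information in One Session

### B.1 Proof of Lemma 6

Norms are taken under the uniform measure. We first show that, for real numbers $c_u$, an integer $j\ge1$ and $F=\sum_u\nu(u)c_u\chi_u$,
$$\|F\|_{2j}^2\le2^k\,\nu[(2j-1)k]\sum_u\nu(u)c_u^2.\tag{3}$$

Assume $F\ne0$, and set $f=F^{j-1}/\|F^{j-1}\|_2$ and $g=F^j/\|F^j\|_2$. Monotonicity of norms gives $\|F^{j-1}\|_2\le\|F\|_{2j}^{j-1}$, so
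$$\mathbb E[fFg]=\frac{\|F^j\|_2}{\|F^{j-1}\|_2}\ge\|F\|_{2j}.$$

By Parseval's identity, the squared Fourier coefficients $\hat f^2$ and $\hat g^2$ are distributions on subsets of $V$. Draw $R\sim\hat f^2$ and $R'\sim\hat g^2$ independently. The degrees of $f$ and $g$ are at most $(j-1)k$ and $jk$, so $|R\cup R'|\le(2j-1)k$.

We have $\mathbb E[f\chi_ug]=\sum_W\hat f(W)\hat g(W\triangle u)$. Group the terms by $U=W\cap u$, and note that $(W\triangle u)\cap u=u\setminus U$. Applying Cauchy–Schwarz within each group, and then across the $2^k$ groups, gives
$$|\mathbb E[f\chi_ug]|\le\sum_{U\subseteq u}\sqrt{\Pr[R\cap u=U]\,\Pr[R'\cap u=u\setminus U]}\le\sqrt{2^k\Pr[u\subseteq R\cup R']}.$$
One more application of Cauchy–Schwarz yields
$$\|F\|_{2j}^2\le\Big(\sum_u\nu(u)c_u^2\Big)\cdot2^k\sum_u\nu(u)\Pr[u\subseteq R\cup R'].$$
The last sum is at most $\nu[(2j-1)k]$, which proves (3).

Now take $j=\lceil b/k\rceil$, so that $(2j-1)k\le2b+k$. Fix a value $y$ of $Y$ with probability $\alpha_y>0$. Put $c_u=\mathbb E[\chi_u\mid Y=y]$ and $Z_y=\sum_u\nu(u)c_u^2$. By Hölder's inequality and (3),
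$$Z_y=\mathbb E[F\mid Y=y]\le\alpha_y^{-1/(2j)}\|F\|_{2j}\le\alpha_y^{-1/(2j)}\sqrt{2^k\,\nu[2b+k]\,Z_y}.$$
Thus $Z_y\le\alpha_y^{-1/j}2^k\nu[2b+k]$. By concavity, $\sum_y\alpha_y^{1-1/j}\le2^{b/j}\le2^k$. Hence $\sum_y\alpha_yZ_y\le4^k\nu[2b+k]$. ∎

### B.2 Detecting a hidden parity

Suppose an evaluator's answers are determined by a pair $(\xi,\zeta)$. Under $Q_0$, $\xi$ is uniform on $\{\pm1\}^V$ and independent of $\zeta$. For a $k$-set $u\subseteq V$, let $Q_u$ have density $1+g(\zeta)\chi_u(\xi)$ with respect to $Q_0$, where $|g|\le G\le\frac12$.

**Lemma B.1.** *Suppose a test using $n$ sessions of length $K$ is correct with probability at least $3/4$ under $Q_0$, and under $Q_u$ for every $u$ in the support of $\nu$. Then*
$$n\ge\frac1{2G^2\,4^k\,\nu[2K\log_2K+k]}.$$

*Proof.* Let $P_0$ and $P_u$ be the laws of the learner's random seed together with the transcript. Their total variation distance is at least $\frac12$, so Pinsker's inequality gives $\mathrm{KL}(P_0\|P_u)\ge\frac12$.

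Fix the seed and the earlier sessions. The answers $Y$ in the next session are then a function of $(\xi,\zeta)$. A list of length $i$ has at most $K^i$ weak orders. By induction on the remaining length, $Y$ takes at most $K^K$ values.

Put $\Delta_u=\mathbb E_0[\chi_u\mid Y,\zeta]$. The likelihood ratio of $(Y,\zeta)$ is $1+g\Delta_u$, and $\mathbb E_0[g\Delta_u]=0$. We have $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$. By data processing, this session contributes at most $G^2\,\mathbb E_0\Delta_u^2$ to the divergence.

Apply Lemma 6 for each fixed $\zeta$, with $b=K\log_2K$. The $\nu$-average of the contribution is at most $G^24^k\nu[2b+k]$. In the chain rule the history is drawn from $P_0$, which does not depend on $u$. We may therefore average over $u$ term by term, obtaining $\frac12\le nG^24^k\nu[2b+k]$. ∎

## C Proofs for Section 4

In a deterministic MDP we identify a policy with its distribution over trajectories. The return $r(\bot)$ can be set to any value in $[0,H]$ without affecting the other trajectories.

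### C.1 Proof of Theorem 4

Fix a secret $u\in\mathcal T$. On the cells of $\mathcal G$ define
$$r_1(e)=\tfrac12\mathbf 1[e\in u]+\eta_e,\qquad r_2(e)=\tfrac12\big(1-r_1(e)\big),\qquad r_3(e)=1 .$$
Here $\eta_e\in(0,\frac1{4H})$ are chosen so that $r_1$ has no ties on $\mathcal T$. Set $r_1(\bot)=r_2(\bot)=H/2$ and $r_3(\bot)=0$.

A comparison of distinct $\tau,\tau'\in\mathcal T$ returns "better", "worse" and "tie" with probability $\frac13$ each. The first evaluator prefers only $u$ to $\bot$, the second prefers nothing to $\bot$, and the third prefers everything. So $M[\tau,\bot]=\frac13$ for $\tau\ne u$, while $M[u,\bot]=\frac23$.

Thus $u$ is an exact winner. It is also optimal for the average reward, because $r_1+r_2+r_3$ equals $\frac12r_1(\tau)+\frac32H$ on $\mathcal T$ and $H$ at $\bot$.

Testing an $\epsilon$-winner $\pi$ against $u$ and against $\bot$ gives
$$\pi(\bot)\le3\epsilon,\qquad1-\pi(\bot)-2\pi(u)\le3\epsilon .$$
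For $\epsilon=\frac1{12}$ this forces $\pi(u)\ge\frac14$.

Draw $u$ uniformly. Couple the learner's run with a reference run in which every $\tau$, including $u$, beats $\bot$ with probability $\frac13$. The two runs agree until $u$ is compared with $\bot$.

The reference run is independent of $u$. With $n$ sessions it compares at most $n$ trajectories with $\bot$, and its output gives mass at least $\frac14$ to at most four. The success probability is therefore at most $(n+4)/|\mathcal T|$. ∎

### C.2 Proof of Theorem 5

**The populations.** Let $V$ be the cells of $\mathcal G$ at the steps in $I$. An evaluator is described by three random variables.

- The vector $\xi$ is uniform on $\{\pm1\}^V$. We set $r(e)=(1-\xi_e)/2$ on $V$, and $r(e)=0$ on the other cells of $\mathcal G$.
- The threshold $z$ is independent of $\xi$. It equals $k/2$ if $k$ is even, and is uniform on $\{(k\pm1)/2\}$ if $k$ is odd.
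- The sign $y\in\{\pm1\}$ determines $r(\bot)=z-y/2$, which lies in $[0,H]$.

For each $\tau\in\mathcal T$, the integer $r(\tau)-z$ is symmetric about zero. It vanishes with probability
$$\beta=2^{-k}\binom k{\lfloor k/2\rfloor}\ge\frac1{2\sqrt k}.$$
Put $\theta=4\epsilon/\beta\le8\epsilon\sqrt k\le\frac1{25}$.

Under $Q_0$, the sign $y$ is independent of $(\xi,z)$ and has mean $-\theta$. For $u\in\{\tau_I:\tau\in\mathcal T\}$, define $Q_u$ by
$$\mathbb E[y\mid\xi,z]=-\theta+2\theta(-1)^{r(u)-z}.$$
Since $(-1)^{r(u)}=\chi_u(\xi)$, this has the form of Section B.2, with $\zeta=(y,z)$ and
$$g=\frac{2\theta\,y\,(-1)^z}{1-\theta y},\qquad|g|\le3\theta .$$

**The preferences.** Under every population $\xi$ is uniform. The symmetry $\xi\mapsto-\xi$ then gives $M[\tau,\tau']=\frac12$ for all $\tau,\tau'\in\mathcal T$.

A trajectory $\tau$ beats $\bot$ exactly when $r(\tau)>z$, or when $r(\tau)=z$ and $y=1$. Hence
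$$M[\tau,\bot]=\tfrac12+\tfrac12\,\mathbb E\big[y\,\mathbf 1[r(\tau)=z]\big].$$
Under $Q_0$ this equals $\frac12-\frac{\theta\beta}2=\frac12-2\epsilon$.

Under $Q_u$ with $\tau_I\ne u$, some cell of $u$ lies outside $\tau$. The parity term then averages to zero, and the value is again $\frac12-2\epsilon$. If $\tau_I=u$, then $(-1)^{r(u)-z}=1$ on the event $r(\tau)=z$, and the value is $\frac12+2\epsilon$.

**The test.** Let $\pi$ be an $\epsilon$-winner. Under $Q_0$, testing it against $\bot$ gives $\pi(\bot)\ge\frac34$. Under $Q_u$, testing it against a trajectory with $\tau_I=u$ gives $\pi(\bot)\le\frac14$. So comparing $\pi(\bot)$ with $\frac12$ turns a learner into a test.

Choose $\nu$ attaining the minimum in (1) for $\kappa_D^I$. Lemma B.1 with $G^2=9\theta^2\le576k\epsilon^2$ gives $n\ge\kappa^I_D/(1152\cdot4^kk\epsilon^2)$. ∎

**Remark C.1 (Plackett–Luce evaluators).** Suppose the evaluator adds independent Gumbel noise to each listed return, so that comparisons follow $\sigma(x)=1/(1+e^{-\eta x})$ with $\eta\ge6$. Include this noise in $\zeta$; Lemma B.1 still applies.

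Let $\omega(x)=\sigma(x+\frac12)-\sigma(x-\frac12)$. Then
$$M[\tau,\bot]=\tfrac12+\tfrac12\mathbb E\big[y\,\omega(r(\tau)-z)\big].$$
We have $\sum_{x\in\mathbb Z}\omega(x)=1$ and $\omega(0)=\tanh(\eta/4)\ge0.9$, and no value of $r(\tau)-z$ has probability above $\beta$.

So $M[\tau,\bot]\le\frac12-1.8\epsilon$ under $Q_0$. Under $Q_u$ with $\tau_I=u$, it is at least $\frac12+\frac{\theta\beta}2(0.9-0.3)=\frac12+1.2\epsilon$. Trajectories in $\mathcal T$ still tie with one another, so the same test works.

### C.3 Proof of Proposition 7

Under $Q_0$, every $\tau\in\mathcal T$ has mean return $H/2$. The opt-out has mean return $H/2+\theta/2\ge H/2+2\epsilon$, and it is an exact winner.

Under $Q_u$, multiply each evaluator's whole reward by $s=\frac12+\frac{r(u)}{2H}\in[\frac12,1]$. This changes none of her rankings, so the lower bound is unaffected. We have $\mathbb Es=\frac34$, and $\mathrm{Cov}(s,r(e))=\frac1{8H}\mathbf 1[e\in u]$ for each cell $e$ of $\mathcal G$. The new mean returns are
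$$\bar r(\tau)=\frac{3H}8+\frac{|\tau\cap u|}{8H},\qquad\bar r(\bot)=\frac{3H}8-\frac{\mathbb E[sy]}2\le\frac{3H}8+\frac{3\theta}2\le\frac{3H}8+\frac1{16}.$$
So the exact winner $u$ is optimal, with a gap of at least $1/(8H)$.

Given reward observations, fix for each reachable cell a trajectory through it. Average that cell's reward over $\mathrm{poly}(d,1/\epsilon)$ evaluators. By Hoeffding's inequality, with high probability all returns are then estimated to within a third of the gap, and dynamic programming returns the optimal trajectory. ∎

### C.4 Proof of Corollary 8

For the upper bounds, apply Theorem 2 with $\delta=\frac14$, $J=\lceil\ln(1/\epsilon_0)\rceil$ and $D=\lfloor K/(C\Lambda)\rfloor\ge H$. For large enough $C$, the sessions have length at most $K$. A $(D,\kappa)$-design for $\mathcal G$ gives a $(D,\kappa+1)$-design for $\mathcal G_\bot$: choose $E=\bot$ with probability $1/(\kappa+1)$. For the worst case, use the design of Example 1.

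The first lower bound is Theorem 5 with $I=[H]$, since $2K\log_2K+H\le3K\log_2K$. For the second, let $\mathcal G$ have one state and $\lfloor d/(2H)\rfloor-1\ge d/(6H)$ actions. Then $\mathcal G_\bot$ satisfies $SAH\le d$, and Example 2 gives $\kappa_D\ge(d/(6D))^H$. ∎

### C.5 Proof of Theorem 9

Let $k=4\rho^2$ and $A=A_0^{6\rho}$. For $x\in\{\pm1\}^k$, let $w(x)$ be the number of negative entries, and define
$$p(x)=\pm\prod_{j=-3\rho}^{3\rho-1}\Big(w(x)-\frac k2-j-\frac12\Big).$$
This polynomial has degree at most $6\rho$ and never vanishes. With the right overall sign, $\operatorname{sign}p(x)=\prod_ix_i$ whenever $|w(x)-k/2|\le3\rho$. For uniform $x$, the variance of $w(x)$ is $\rho^2$, so Chebyshev's inequality gives
$$\mathbb E\Big[\operatorname{sign}p(x)\prod_ix_i\Big]\ge\frac79.\tag{4}$$
After positive rescaling, write $p(x)=\sum_{|U|\le6\rho}c_U\prod_{i\in U}x_i$ with $|c_U|\le\frac12$.

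Let $\mathcal G$ have one step for each such $U\subseteq[k]$, so that $H=2^{O(\rho\ln\rho)}$. At step $U$, read an action in $[A_0]^{6\rho}$ as a map $a:U\to[A_0]$, ignoring unused coordinates.

Take $V=[k]\times[A_0]$. An evaluator holds $\xi\in\{\pm1\}^V$ and a sign $y$, and her reward is
$$r(U,a)=\frac12+\frac y2\,c_U\prod_{i\in U}\xi_{(i,a(i))}\in\Big[\frac14,\frac34\Big].$$
Independently, $r(\bot)$ equals $H$ with probability $\frac17$ and $H/2$ otherwise. Under $Q_0$, $\xi$ and $y$ are uniform and independent. For $u\in[A_0]^k$, viewed as a $k$-subset of $V$, let $Q_u$ have density $1+y\chi_u/2$.

Under $Q_0$, the symmetry $y\mapsto-y$ gives $M[\tau,\bot]=\frac37$ for all $\tau\in\mathcal T$. A $\frac1{50}$-winner therefore has $\pi(\bot)\ge1-\frac7{50}=0.86$.

Under $Q_u$, let $\tau_u$ play $u|_U$ at step $U$. Its return is $\frac H2+\frac y2p(\xi|_u)$. By (4), this exceeds $H/2$ with probability at least $\frac12+\frac7{36}$, so $M[\tau_u,\bot]\ge\frac{25}{42}$. A $\frac1{50}$-winner then satisfies $\frac{25}{42}\pi(\bot)\le0.51$, which implies $\pi(\bot)<0.86$.

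A learner thus distinguishes $Q_0$ from every $Q_u$. The uniform $\nu$ has $\nu[D]\le(D/(kA_0))^k$. With $b=K\log_2K$ and $G=\frac12$, Lemma B.1 gives
$$n\ge\Big(\frac{kA_0}{8b+4k}\Big)^k\ge\Big(\frac{A_0}{b+4}\Big)^k\ge A_0^{k/2}=A^{\rho/3}.\qquad∎$$
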